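# The Optimal Number of Sweeps for Fréchet Means on Finsler Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the Fréchet mean, including simultaneous solvers such as *GEORCE-FM*, work in sweeps: each data point is processed on its own, and a few weighted sums are collected. On a Riemannian manifold, Newton's method doubles the number of correct digits in every sweep, uniformly in the data. We prove that this property characterizes Riemannian metrics among Finsler metrics, and we determine the optimal rate for all the others. Near any point where the norm is not Euclidean, the best deterministic method with $p$ sweeps of $m$ sums gives $\Theta\big(p\log\binom{p+m}{p}\big)$ correct digits in the worst case. The lower bound allows arbitrary computations at each data point, including exact geodesics, and a new algorithm attains it. For bounded $m$, accuracy $\varepsilon$ therefore takes $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ sweeps. Random mini-batches reduce this to $O(\sqrt{\log(1/\varepsilon)})$, which we show is optimal up to a factor $\sqrt{\log\log(1/\varepsilon)}$.

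**Keywords:** Finsler manifolds, Fréchet mean, lower bounds, adaptive linear measurements, mini-batches

**Mathematics Subject Classification:** 53C60, 62R30, 65Y20, 68Q17

## 1 Introduction

Passes over the data are expensive on a manifold. The Euclidean mean needs only one. The Fréchet mean [8] of a weighted data set $\nu=\sum_{i=1}^N w_i\delta_{a_i}$, with $w_i>0$ and $\sum_i w_i=1$, is
$$
\mu=\operatorname*{arg\,min}_{y\in\mathcal M}\ \sum_{i=1}^N w_i\,\mathrm{dist}^2(y,a_i), \tag{1}
$$
and it is generally found by iteration, with $N$ geodesics to update in each pass.

Rygaard, Hauberg and Markvorsen [18] reduce the cost of a pass by updating the geodesics and the mean together. In their algorithm *GEORCE-FM*, the curves interact through one summed matrix $W$, one summed vector $V$ and a line search. They state a local quadratic convergence result, and they extend the algorithm to mini-batches and to Finsler manifolds. This raises a question about all algorithms of that shape. How quickly can a few sums per pass determine the mean, with guarantees that do not deteriorate as the data set grows?

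**In this paper**, we answer this question for every Finsler metric that is not Riemannian. We find the exact deterministic trade-off between the number of sweeps, the number of sums per sweep and the accuracy (Theorem 2). We determine the effect of randomization and mini-batches up to a logarithmic factor (Theorem 6). It follows that convergence of any order greater than one, uniformly in the data, is possible exactly when the metric is Riemannian (Corollary 7). An arbitrarily weak wind field is enough to rule it out. Table 1 summarizes the rates.

| Metric and method | Bounded $m$ | $m=L^\alpha$, $\alpha\ge1$ |
|---|---|---|
| Riemannian (Newton) | $O(\log L)$ | $O(\log L)$ |
| Not Riemannian, deterministic | $\Theta(L/\log L)$ | $\Theta(\sqrt{L/\log L})$ |
| Not Riemannian, with mini-batches | $\Omega(\sqrt{L/\log L})$ and $O(\sqrt L)$ | $\Theta(\sqrt{L/\log L})$ |

*Table 1. Sweeps needed for error $\varepsilon=e^{-L}$ with $m\geq m_0$ queries per sweep. The first row is classical.*

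## 2 Background and related work

**A Finsler metric** is a function $F(x,v)$ that is smooth and positive for $v\neq0$, is positively homogeneous of degree one in $v$, and has a positive definite fundamental tensor $G=\frac12\partial_v^2F^2$ [2]. It is *Riemannian at $x$* if $F^2(x,\cdot)$ is a quadratic form. The metric of a Riemannian background with a wind field is Riemannian only where the wind vanishes. In dimension one, $F^2(x,v)=\tau v_+^2+(1-\tau)v_-^2$ turns Eq. (1) into the $\tau$-expectile [15]. The Legendre map $\ell_x(v)=\frac12\partial_vF^2(x,v)$ is a positively homogeneous homeomorphism.

We work in a chart of dimension $d\geq1$ centered at a point $x_0=0$, with Euclidean norm $|\cdot|$. Backward means are covered by replacing $F(x,v)$ with $F(x,-v)$. Throughout, $c,C>0$ denote constants that depend only on the metric, the chart and the balls below. They never depend on the data.

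**The Fréchet mean** of sufficiently concentrated data exists and is unique [1, 11]. By the first variation formula,
$$
K(y,a):=\tfrac12\partial_y\,\mathrm{dist}^2(y,a)=-\ell_y(\mathrm{Log}_ya).
$$
For a finitely supported signed measure $\tau$, put $K_\tau(y)=\int K(y,a)\,d\tau(a)$, and let $\|\tau\|$ be its total variation. We need the following standard local facts.

**Lemma 1.** *There are a closed ball $U'$ about $0$ and a constant $A\ge1$ such that the following hold for $y,a\in U'$ and every sufficiently small ball $U$ about $0$.*

1. *$K$ is $A$-Lipschitz in $y$. For $a\ne y$ it is smooth, $A^{-1}I\preceq\partial_yK\preceq AI$, and its second derivatives are at most $C/|a-y|$.*
2. *$K(y,a)=-\ell_0(a-y)+O\big((|y|+|a|)\,|a-y|\big)$.*
3. *Every data set $\nu$ in $U$ has a unique mean $\mu$. It lies in $U'$, and*
$$A^{-1}|y-\mu|\le|K_\nu(y)|\le A|y-\mu|. \tag{2}$$

*Proof.* See Appendix A.1. ∎

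**Computation of the Fréchet mean.** Groisser [9] analyzes Newton-type methods for the Riemannian mean. Arnaudon and Nielsen [1] prove convergence of gradient descent for Finsler means. Under Lemma 1, gradient descent needs $O(\log(1/\varepsilon))$ sweeps, which is the best data-independent bound we know of from earlier work. For each fixed finite data set, the semismooth Newton method [16] eventually converges quadratically. Its radius of convergence, however, depends on how close the data come to the mean. We know of no earlier lower bounds for Finsler means. Our proofs do not use the convergence statements of [18].

**Related complexity results.** Our model is adaptive linear information in the sense of [19], with limited rounds of adaptivity as in [5]. Classical order barriers [4, 12] concern evaluations of a smooth function and its derivatives. The closest analogue of our problem is finding a median in $p$ passes, which takes memory of roughly $N^{1/p}$ [10, 14]. Here the corresponding quantity turns out to be $\varepsilon^{-\Theta(1/p^2)}$.

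We borrow several techniques. The algorithms use digit-wise identification of heavy cells [6], a random labelling similar to list-decodable tree codes [3], and sampling as in selection algorithms [7]. The lower bounds use covering by random translates [17] and the idea of round elimination [13].

## 3 Optimal deterministic sweeps

A *sum* is a number $\sum_iw_i\psi(a_i)$, where $\psi:U\to\mathbb R$ is any function. In a *sweep*, a method chooses up to $m$ functions and receives their sums exactly. The choice may depend on the metric and on all earlier answers. After $p$ sweeps the method outputs a point $\hat y$. Let
$$
\epsilon(p,m)=\inf_{\text{methods}}\ \sup_{\nu\text{ in }U}|\hat y-\mu|,\qquad D(p,m)=\log\frac1{\epsilon(p,m)} .
$$
Thus $D$ is the number of correct digits that can be guaranteed.

Gradient, Newton and quasi-Newton methods fit this model. So does *GEORCE-FM*, for any number of grid points, when it starts from a point chosen independently of the data. Each of its curves is then a function of one data point and of earlier answers. The pair $(W,V)$ consists of $d(d+3)/2$ sums, and each trial step of the line search takes one more.

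**Theorem 2 (Optimal trade-off).** *Suppose $F$ is not Riemannian at $x_0$, and let $U$ be sufficiently small. There is $m_0$ such that, for all $p\ge1$ and $m\ge m_0$,*
$$
c\,p\log\binom{p+m}{p}\ \le\ D(p,m)\ \le\ C\,p\log\binom{p+m}{p}.
$$

The two inequalities are Propositions 4 and 5 below. Write $\Lambda=\log\binom{p+m}p$. We will use
$$
\log(p+m)\le\Lambda\le\min\Big\{m\log\frac{e(p+m)}m,\ \ p\log\frac{e(p+m)}p,\ \ p\log(m+1)\Big\}. \tag{3}
$$

The difficulty is that the Hessian $\partial_yK(y,a)$ is discontinuous at $a=y$. Newton's method is therefore fast only if little mass lies near the mean. If much mass lies there, it forms a cluster, and a cluster can be located from a few sums.

**Lemma 3 (Shortlists).** *Let $\nu'$ be a probability measure on $[1/3,1)^d$, let $k\ge4$ be a power of $4$, and let $H\ge1$ be an integer. One sweep produces a list of points with the following property. If a closed ball $B(x,s)$ has mass at least $\gamma$, then some listed point is within $C\max(ks,k^{-H})$ of $x$. This can be done*

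- *(a) for $\gamma=1-1/(4k)$, with $O(H)$ sums and $O(H)$ points;*
- *(b) for $\gamma=1/k$, with $O(k^{2d+2}H)$ sums and $O(kH)$ points.*

*Proof.* See Appendix A.2. ∎

Call $r(y)=|K_\nu(y)|$ the *residual*. To *test* a point is to project it onto $U'$ and compute its residual, which takes $d$ sums. The algorithm always keeps the tested point $y$ with the least residual. To *zoom* is to test a grid of at most $m/d$ points covering $B(y,Ar(y))$. By Eq. (2), one zoom multiplies the residual by at most $m^{-1/(2d)}$ when $m\ge m_0$. The parameters $k,H$ and the constant $C_1$ are specified in Appendix A.3.

> **Algorithm 1: Shortlist–Newton**
>
> 1. Test a grid covering $U'$.
> 2. During the first $p/2$ sweeps, repeat the following *phase*.
>    - Set $r\leftarrow r(y)$, and let $Q$ be the half-open cube of side $6Ar$ centered at $y$.
>    - Apply Lemma 3 to $\nu$ conditioned on $Q$, after rescaling, and test the list.
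>    - If $r(y)>k^{-H/2}r$, zoom until the residual has fallen by a further factor $C_1k$.
> 3. Zoom until the residual has fallen by a factor $Cm$.
> 4. Use the remaining sweeps to take Newton steps and test them. Return $y$.

**Convergence results.** Each phase either gains many digits or reduces the mass near the mean. In the second case the Newton steps gain the digits afterwards.

**Proposition 4.** *For every Finsler metric and all $m\ge m_0$, Algorithm 1 has error at most $e^{-cp\Lambda}$ on every data set in $U$.*

*Proof.* See Appendix A.3. ∎

**Complexity.** No other choice of sums does better.

**Proposition 5.** *If $F$ is not Riemannian at $x_0$, then every deterministic method has error at least $e^{-Cp\Lambda}$ on some data set in $U$ with at most $pm+d+1$ points.*

*Proof.* See Appendices A.4 and A.5. ∎

The proof uses the discontinuity of the Hessian to build small signed perturbations of the data. Each one changes the gradient near one location and has almost no effect elsewhere. A collection of $n$ sums can monitor only $n$ such locations. An adversary keeps many candidate means alive and repairs each of them with perturbations that the method cannot see.

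## 4 Adaptive sweeps with mini-batches

We now allow the method to be randomized and to replace any of its sums by a *draw*. In a draw it names a set $S$ and receives one data point in $S$ together with its weight, or learns that there is none. At the method's choice, the point is sampled uniformly or in proportion to the weights. Methods are assumed to be Borel measurable.

Let $\epsilon^{\mathrm r}(p,m)$ be the infimum of the errors that can be guaranteed with probability at least $2/3$ on every data set in $U$. Put $D^{\mathrm r}=\log(1/\epsilon^{\mathrm r})$.

> **Algorithm 2: Shortlist–Newton with mini-batches**
>
> Run Algorithm 1 with the following phase. Make $\lfloor m/d\rfloor$ weighted draws from $Q$, test the drawn points, and zoom until the residual has fallen by a fixed constant factor.

**Theorem 6 (Mini-batches).** *Under the assumptions of Theorem 2,*
$$
c\,p^2\log m\ \le\ D^{\mathrm r}(p,m)\ \le\ C\,p^2\log(pm).
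$$
*Algorithm 2 achieves the first bound. The second holds even if the method knows all data locations in advance and only the weights are unknown.*

*Proof.* See Appendices A.6 and A.7. ∎

When the locations are known, reading a data point by its index is a single sum. The lower bound therefore also covers the adaptive *GEORCE-FM* of [18], whatever rule is used to combine its mini-batches. Comparing Theorems 2 and 6 shows that randomization helps considerably for bounded $m$, and only by a constant factor for $m\ge p^2$.

## 5 Riemannian versus Finsler manifolds

Say that $F$ *admits uniform order $q>1$* near a point if, on some neighborhood and for some fixed $m$, there are methods whose error after $p$ sweeps is at most $Ce^{-cq^p}$ on all data sets. Randomized methods with draws are allowed, with success probability $2/3$.

**Corollary 7.** *A Finsler metric admits a uniform order greater than one near every point if and only if it is Riemannian.*

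*Proof.* For a Riemannian metric, $K$ is smooth across the diagonal. A Newton step takes $d(d+3)/2$ sums and satisfies $|y^+-\mu|\le C|y-\mu|^2$, with $C$ independent of the data. On a small ball this gives order two. If $F$ is not Riemannian at some point, Theorem 6 bounds the number of digits near that point by $Cp^2\log(pm)=o(q^p)$. ∎

In particular, under a nonzero wind no variant of *GEORCE-FM* within the model can converge quadratically with a radius and a constant that are independent of the data. Finer grids, exact geodesics and higher derivatives of the metric do not change this.

## 6 Conclusion

We have determined how many sweeps a Fréchet mean requires near every non-Riemannian point of a Finsler manifold. The deterministic trade-off is $p\log\binom{p+m}p$ digits, up to constants, and mini-batches raise it to essentially $p^2$ digits. Riemannian metrics are the only ones for which the number of digits can grow exponentially with the number of sweeps.

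**Limitations.** The bounds are worst-case over the data, and their constants depend on the metric and the dimension. They do not exclude eventual quadratic convergence on one fixed data set. The upper bounds are local, assume exact logarithmic maps, and count sweeps and sums rather than arithmetic. The labelling in Lemma 3(b) comes from an existence argument. The lower bounds use real weights, since exact real sums could encode an unweighted data set completely. By rational approximation of the weights, the rate in Proposition 5 also holds for unweighted data if the sums carry any positive adversarial rounding error. For bounded $m$, a factor $\log p$ remains between the two sides of Theorem 6.

## Appendix A: Proofs and derivations

### A.1 Local estimates

The geodesic flow is smooth away from the zero section. For $|u|=1$ and small $s\geq0$ we can therefore write $\mathrm{Exp}_y(su)=y+s\,\phi(y,s,u)$, where $\phi$ is smooth up to $s=0$ and $\phi(y,0,u)=u$. The map $(s,u)\mapsto(s|\phi|,\phi/|\phi|)$ is the identity on $\{s=0\}$ and has invertible differential there. Inverting it and using the homogeneity of $\ell_y$ gives
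$$
K(y,y+v)=-\ell_y(v)+|v|^2\,\chi\big(y,|v|,v/|v|\big)
$$
with $\chi$ smooth.

For $v\ne0$, the last term has first derivatives $O(|v|)$ and bounded second derivatives. Hence $\partial_yK(y,a)=G(y,a-y)+O(|a-y|)$. This matrix is symmetric, being a Hessian. Statements 1 and 2 of Lemma 1 follow on a small ball $U'$.

Near $0$, the Finsler distance is comparable to the Euclidean one. For small $U$, all minimizers of Eq. (1) therefore lie in the interior of $U'$. Integrating the bounds on $\partial_yK$ along segments shows that $K_\nu$ is strongly monotone and Lipschitz on $U'$. This gives uniqueness and Eq. (2). ∎

### A.2 Shortlists

For each $\sigma\in\{0,1/3\}^d$, subdivide the cube $\sigma+[0,1)^d$ repeatedly into $k^d$ equal half-open cells. This gives $2^d$ trees of depth $H$, and every root contains $[1/3,1)^d$.

Since $k^i\equiv1\pmod3$, the two level-$i$ grids in each coordinate are offset by $k^{-i}/3$. So a ball of radius $s<k^{-i}/6$ with positive mass lies in a level-$i$ cell of one of the trees. Take the largest such $i\le H$, or take a root if there is none. The resulting cell has at least the mass of the ball, and its side is at most $\max(6ks,k^{-H})$. It therefore suffices to list, in each tree, the centers of all cells of mass at least $\gamma$.

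*(a)* For each level and coordinate, request the average of the corresponding base-$k$ digit, and round it. Suppose a level-$i$ cell has mass at least $1-1/(4k)$. Then the first $i$ averages in each coordinate are within $1/4$ of the digits of that cell. List the $H+1$ cells given by the prefixes of the rounded digits.

*(b)* Put $\beta=k^d$, $q=(8\beta k)^2$ and $t=2kH$. Give the non-root cells independent uniform labels in $\{1,\dots,q\}$. Given $k$-element sets of labels $T_1,\dots,T_H$, call a cell *admissible* if it and all its non-root ancestors have labels in the sets for their levels.

If there are at least $t$ admissible non-root cells, then some rooted subtree with exactly $t$ edges is admissible. There are at most $(4\beta)^t$ such subtrees, and at most $q^{kH}=q^{t/2}$ choices of the sets. By the union bound, the probability that this happens for some choice is at most
$$
q^{t/2}(4\beta)^t(k/q)^t=2^{-t}<1 .
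$$
Fix a labelling for which it never happens.

For each level and label, request the total mass of the cells with that level and label. This takes $qH$ sums. At each level at most $k$ labels have mass at least $1/k$; choose $T_i$ to contain them. Every cell of mass at least $1/k$ is then admissible. List the root and the admissible cells. ∎

### A.3 Convergence of Algorithm 1

The algorithm stops if a residual vanishes. After step 1 we have $Ar(y)\le m^{-1/(2d)}$. By Eq. (3), this proves Proposition 4 for bounded $p$. We may therefore assume that $p$ exceeds any fixed constant.

Put $A_1=A(1+3\sqrt d)$, and define the *near mass* $\eta(s)=\nu(B(\mu,A_1s))$, using closed balls. The cube of a phase satisfies
$$
B(\mu,Ar)\subset Q\subset B(\mu,A_1r). \tag{4}
$$
Sums for $\nu$ conditioned on $Q$ are obtained by multiplying each function by $1_Q$ and also requesting $\nu(Q)$. If $\nu(Q)=0$, the list is taken to be empty.

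**Lemma 8 (Newton stage).** *Suppose the current residual $r_*$ satisfies $\eta(r_*)\le e^{-\Omega}$, where $\Omega\ge C$. Then steps 3 and 4, run for $q\ge C$ sweeps, multiply the residual by at most $\exp(-c\min\{2^{cq}\log m,\ q\Omega\})$.*

*Proof.* Let $r(y)=xr_*$ with $x\le1/2$. Put $B=\int\partial_yK(y,a)\,d\nu(a)$, using the identity matrix at $a=y$. Then $B\succeq A^{-1}I$, and the Newton point $y^+=y-B^{-1}K_\nu(y)$ satisfies
$$
y^+-\mu=B^{-1}\int\big[K(\mu,a)-K(y,a)-\partial_yK(y,a)(\mu-y)\big]\,d\nu(a).
$$
By Lemma 1 the integrand is always $O(xr_*)$. For $a$ outside $B(\mu,A_1r_*)$, the segment from $y$ to $\mu$ stays at distance at least $cr_*$ from $a$, and the integrand is $O(x^2r_*)$. Hence
$$
r(y^+)\le C_2\,x\,(x+e^{-\Omega})\,r_* .
$$
Put $X=\log(1/(2C_2x))$. Each Newton step takes two sweeps and increases $X$ by at least $\min(X,\Omega/2)$. Step 3 achieves $X\ge\log m$ in $O(1)$ sweeps. After that, either $X$ doubles throughout the first half of the Newton steps, or it increases by at least $\Omega/2$ throughout the second half. ∎

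**One phase.** Call a phase *fast* if it skips the zoom, and *slow* otherwise. A fast phase takes two sweeps and multiplies the residual by at most $k^{-H/2}$. A slow phase takes $O(1+\log k/\log m)$ sweeps. We claim that a slow phase multiplies the near mass by at most $\gamma$, provided $C_1$ and $H$ exceed suitable constants.

Let $r_1>k^{-H/2}r$ be the residual after testing the list, and put $\bar r=r_1/(C_1k)$. For large $C_1$, the ball $B(\mu,A_1\bar r)$ lies in $Q$. Suppose that $\eta(\bar r)>\gamma\,\eta(r)$. By Eq. (4), this ball then carries more than a fraction $\gamma$ of the mass of $Q$. Lemma 3 and Eq. (2) give
$$
r_1\le C\max\big(r_1/C_1,\ k^{-H}r\big),
$$
which is false for large $C_1$ and $H$. The final residual of the phase is at most $\bar r$, so the claim follows.

**Parameters.** Fix a large constant $C_3$.

- If $m\le C_3p$, use Lemma 3(a) with $H=\lfloor cm\rfloor$. Let $k$ be the least power of $4$ with $k\ge\max(4,\sqrt{p/m})$. Then $p\ge cmk^2$.
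- If $m>C_3p$, use Lemma 3(b) with $H=p$. Let $k$ be the largest power of $4$ with $Ck^{2d+2}p\le m$. For large $C_3$ we have $k\geq4$.

In both cases the shortlist and its test each fit into one sweep, and Eq. (3) gives $H\log k\ge c\Lambda$.

**Counting.** Every phase takes $O(\log p)$ sweeps, so the completed phases use at least $p/4$ sweeps. If the fast phases use at least $p/8$ of them, they gain $cpH\log k\ge cp\Lambda$ digits, and we are done.

Otherwise the slow phases use at least $p/8$ sweeps. In the first parameter regime there are at least $cp/\log k$ slow phases, and $\log(1/\gamma)\ge1/(4k)$. The final near mass then satisfies
$$
\log(1/\eta)\ge\frac{cp}{k\log k}\ge\frac{cmk}{\log k}\ge c\Lambda .
$$
In the second regime there are at least $cp$ slow phases, so $\log(1/\eta)\ge cp\log k\ge c\Lambda$.

Now apply Lemma 8 with $\Omega=c\Lambda$ and $q=\lfloor p/2\rfloor$. Since $p\Lambda\le p^2\log(m+1)\le C2^{cp}\log m$, the Newton stage gains $cp\Lambda$ digits. This proves Proposition 4. ∎

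### A.4 A tree of probes

In this subsection and in the two lower bounds, $F$ is not Riemannian at $0$. Let $e_1,\dots,e_d$ be the standard basis.

**Lemma 9 (Probes).** *There are signed measures $\tau_1,\dots,\tau_d$, finitely supported in the unit ball, which annihilate affine functions and have the following property. There are $c_1\in(0,1/4)$ and $h_0>0$ such that, for $|x|\le h_0$ and $0<h\le h_0$, the image $\tau$ of $\tau_l$ under $a\mapsto x+ha$ satisfies, for $y\in U'$,*
$$
|K_\tau(y)-he_l|\le\frac h{4d}\quad\text{if }|y-x|\le c_1h,\qquad
|K_\tau(y)|\le\frac{Ch^2}{|y-x|}\quad\text{if }|y-x|\ge2h. \tag{5}
$$

*Proof.* We first show that the components of $\ell_0$ are linearly independent modulo affine functions. Suppose that $\xi\cdot\ell_0$ is affine for some $\xi\ne0$. By homogeneity it is linear, so it is the derivative along $\xi$ of a quadratic form $P$. Then $f=\frac12F^2(0,\cdot)-P$ satisfies $f(v)=f(v+\xi)$. Since $f$ is smooth near $\xi$, it is smooth near $0$. Being positively homogeneous of degree two, it is a quadratic form. So $F$ is Riemannian at $0$, a contradiction.

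Consequently the vectors $(1,a,\ell_0(a))$ with $|a|\le1$ span $\mathbb R^{2d+1}$. We can thus choose $\tau_l$ annihilating affine functions, with $-\int\ell_0\,d\tau_l=e_l$.

By Lemma 1(2) and the Lipschitz continuity of $\ell_0$, we have $K_\tau(y)=he_l+O((c_1+h_0)h)$ when $|y-x|\le c_1h$. This gives the first estimate for small $c_1$ and $h_0$. For the second, expand $K(y,\cdot)$ to first order at $x$ and use Lemma 1(1). ∎

Take $h_0$ small enough, relative to $U$, that all points constructed below lie in $U$. We will use *balancing atoms*: if $|y|$ and $|\xi|$ are $O(h_0)$, then $a=\mathrm{Exp}_y(\ell_y^{-1}(-\xi))$ satisfies $K(y,a)=\xi$ and $|a|=O(h_0)$.

**The tree.** The parameters are integers $n,b,H$ and a ratio $\lambda>0$. Put $R=C_4n$, where $C_4$ is a large constant, and assume $2bR\lambda\le c_1$. Let $h_k=h_0\lambda^k$.

The root $o$ has center $x_o=0$. A node $v$ of depth $k<H$ has $b$ children, with centers
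$$
x_v+iRh_{k+1}e_1,\qquad i=1,\dots,b .
$$
A node $v$ of depth $k$ carries the $d$ probes $\tau_{v,l}$ with center $x_v$ and scale $h_k$. We identify leaves with their centers. The leaves below $v$ lie on a segment that starts at $x_v$ and has length
$$
\Delta_k=2bR\lambda h_k\le c_1h_k .
$$
Distinct leaves are at distance at least $h_H$.

Let $\mathcal L$ be a space of functions of dimension at most $n$. Call a non-root node $u$ *free for $\mathcal L$* if each probe $\tau_{u,l}$ can be made to annihilate $\mathcal L$ by subtracting a combination of the probes of its siblings, with coefficients of $\ell^1$-norm at most $n$.

**Lemma 10 (Invisible steering).**

1. *At most $n$ children of any node fail to be free.*
2. *Let $u$ be free and of depth $k$, and let $y$ be a leaf below $u$. There is a linear map $\Theta$ from $\mathbb R^d$ to combinations of the probes of $u$ and its siblings with the following properties. The measure $\Theta\xi$ annihilates $\mathcal L$, it satisfies $K_{\Theta\xi}(y)=\xi$, and its coefficients have $\ell^1$-norm at most $Cn|\xi|/h_k$.*

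*Proof.* Restrict the probes of all the children to $\mathcal L$. Among these functionals, choose a basis of their span with maximal absolute determinant. The basis has at most $n$ elements. By Cramer's rule, every other functional in the family is a combination of them with coefficients in $[-1,1]$. So every child that contributes no basis element is free.

For the second statement, let $\tau'_{u,l}$ be the corrected probes. The center of each sibling is at distance at least $(R-1)h_k$ from $y$. By Eq. (5), for large $C_4$,
$$
|K_{\tau'_{u,l}}(y)-h_ke_l|\le\frac{h_k}{4d}+\frac{Cnh_k}{R-1}\le\frac{h_k}{2d}.
$$
The matrix with columns $K_{\tau'_{u,l}}(y)/h_k$ is thus within $1/2$ of the identity in operator norm. Inverting it gives $\Theta$. ∎

In particular, when $|\xi|\le A\Delta_k$, the coefficients of $\Theta\xi$ have $\ell^1$-norm at most
$$
\kappa:=C_5\,n^2b\lambda, \tag{6}
$$
for a suitable constant $C_5$. This bound does not depend on the depth.

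### A.5 Deterministic lower bound

Fix a method, and set
$$
\theta=\frac p{p+m},\qquad n=pm+1,\qquad H=4p+1,\qquad b=\big\lceil\max\{4n^2,\ 2(1-\theta)^{-m}\}\big\rceil .
$$
The binomial distribution with parameters $(p+m,\theta)$ has its mode at $p$. Hence
$$
\theta^{-p}(1-\theta)^{-m}\le(p+m+1)\binom{p+m}p\le e^{3\Lambda}.
$$
So $n$, $b$, $H$ and $\theta^{-p}$ are all $e^{O(\Lambda)}$.

**Initial data.** For a leaf $y$, let $\rho_y$ be the sum of the measures $|\tau_{u,l}|$ over all $l$ and all children $u$ of ancestors of $y$. Then $\|\rho_y\|\le CbH$. Define
$$
\nu_y=\frac{\rho_y}{2\|\rho_y\|}+\frac12\delta_a ,
$$
where $a$ is a balancing atom that makes $K_{\nu_y}(y)=0$. Then $\nu_y\ge\omega_0\rho_y$ with $\omega_0=c/(bH)$. Choose $\lambda$ so that $2bR\lambda\le c_1$ and $p\kappa\le\theta^p\omega_0/2$. This is possible with $\log(1/\lambda)=O(\Lambda)$.

**The invariant.** For a set $Y$ of leaves, let $Y_v$ be its part below the node $v$, and put
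$$
\Phi(Y)=\max_v\ |Y_v|\,b^{-(H-\operatorname{depth}v)/2}.
$$
After $j$ sweeps, the adversary holds a set $Y$ with $\Phi(Y)\ge b^{H/2-2j}$. For each $y\in Y$ it holds a data set $\nu_y$ such that

- the mean of $\nu_y$ is $y$;
- $\nu_y$ produces all the answers given so far;
- $\nu_y\ge(\theta^j\omega_0-j\kappa)\rho_y$.

For $j=0$, take $Y$ to be the set of all leaves.

**One sweep.** Let $j<p$, and let the method choose $\Psi=(\psi_1,\dots,\psi_m)$. Let $\mathcal L$ be spanned by the constants and all functions chosen so far, including these.

*Choosing a node.* Let $v$ attain $\Phi(Y)$. Since $\Phi(Y)>1$, it is not a leaf. By maximality, each child of $v$ contains at most $|Y_v|/\sqrt b$ elements of $Y$. By Lemma 10, the children that are not free contain at most $n|Y_v|/\sqrt b\le|Y_v|/2$ elements in total. So some free child $u$ has $|Y_u|\ge|Y_v|/(2b)$. Let $k$ be its depth.

*Choosing the answer.* Let $P\subset\mathbb R^m$ be the convex hull of the vectors $\int\Psi\,d\nu_y$ with $y\in Y_u$. Each of the sets
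$$
P_y=\theta\int\Psi\,d\nu_y+(1-\theta)P
$$
lies in $P$ and occupies at least a fraction $(1-\theta)^m$ of its volume, measured in the affine hull of $P$. By averaging, some point $z$ belongs to $P_y$ for at least that fraction of the leaves $y\in Y_u$. The adversary answers $z$ and keeps the set $Y'$ of those leaves. Then $|Y'|\ge|Y_v|/b^2$, and so $\Phi(Y')\ge\Phi(Y)/b^2$.

*Repairing the data.* Let $y\in Y'$. Since $z\in P_y$, there is a convex combination $\tilde\nu$ of the measures $\nu_{y'}$, $y'\in Y_u$, such that
$$
\nu'=\theta\nu_y+(1-\theta)\tilde\nu
$$
gives the answer $z$. By convexity, $\nu'$ also gives all the earlier answers. Each $\nu_{y'}$ has its mean within $\Delta_k$ of $y$, so $|K_{\nu'}(y)|\le A\Delta_k$.

Replace $\nu_y$ by $\nu'-\Theta K_{\nu'}(y)$, with $\Theta$ from Lemma 10. The correction changes neither the total mass nor any answer, and it makes the gradient at $y$ vanish. By Eq. (6), its absolute value is at most $\kappa\rho_y$. The new measure is therefore at least $(\theta^{j+1}\omega_0-(j+1)\kappa)\rho_y$, which is nonnegative. It is a data set with mean $y$, and the invariant is restored.

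**Conclusion.** After $p$ sweeps we have $|Y|\ge\Phi(Y)\ge\sqrt b>1$. Two data sets with identical answers thus have means at distance at least $h_H$. On one of them the error is at least
$$
\tfrac12h_0\lambda^H\ge e^{-Cp\Lambda}.
$$
By Carathéodory's theorem, each of the two can be reduced to at most $pm+d+1$ points while preserving the $pm$ answers and the $d$ equations $K_\nu(y)=0$. This proves Proposition 5. ∎

### A.6 Convergence with mini-batches

As in Appendix A.3, step 1 settles the case of bounded $p$. Put $m_1=\lfloor m/d\rfloor$, and let the zoom in each phase reduce the residual by the factor $2AA_1$. A phase then takes $O(1)$ sweeps, and its final residual $r'$ satisfies $B(\mu,A_1r')\subset Q$. If $\nu(Q)=0$, the near mass is zero after the phase.

Otherwise, let $s$ be the least radius for which $B(\mu,s)$ carries at least a fraction $1/m_1$ of $\nu|_Q$. With probability at least $1/2$, whatever the past, some draw lies in this ball. In that event $r'\le As/(2AA_1)$. If $s=0$, the mean has been found exactly. If $s>0$, then $A_1r'<s$, and Eq. (4) gives
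$$
\eta(r')\le\nu(Q)/m_1\le\eta(r)/m_1 .
$$

There are at least $cp$ phases. By comparison with a binomial variable, for large $p$ at least a quarter of them succeed, with probability at least $2/3$. The near mass is then at most $m^{-cp}$. Lemma 8 with $\Omega=cp\log m$ gives $cp^2\log m$ digits. ∎

### A.7 Randomized lower bound

We construct one distribution of data sets that is hard for every method. Use the tree of Appendix A.4 with
$$
m'=m\lceil3\log(10pm)\rceil,\qquad n=pm'+1,\qquad H=p+1,\qquad b=C_6pn,
$$
where $C_6$ is a large integer.

**The inputs.** Let $\rho_o=\sum_l|\tau_{o,l}|$. Let $\rho$ be the sum of the measures $|\tau_{u,l}|$ over all non-root probes, and let $J\le2db^H$ be the number of those probes. Choose $\omega_o$ and $\omega$ so that $2\omega_o\rho_o$ and $2\omega\rho$ both have mass $1/4$. Put
$$
\nu^*=2\omega_o\rho_o+2\omega\rho+\tfrac12\delta_a ,
$$
where the balancing atom $a$ makes the mean equal to $0$. For $z=(g_o,g)\in\mathbb R^d\times\mathbb R^J$, define
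$$
\nu_z=\nu^*+\sum_lg_{o,l}\,\tau_{o,l}+\omega\sum_{u\ne o,\ l}g_{u,l}\,\tau_{u,l}.
$$
Choose $\lambda$ so that $2bR\lambda\le c_1$, $J\kappa/\omega\le1/10$, and $\kappa$ is below a small constant. Since $1/\omega\le Cb^H$, this is possible with $\log(1/\lambda)=O(p\log b)$. Therefore
$$
\log(1/h_H)=O(p^2\log(pm)). \tag{7}
$$

For each leaf $y$, let
$$
E_y=\big\{z:\ |g|_\infty\le1,\ \ |K_{\nu_z}(y)|\le h_H/(4A)\big\}.
$$
Let $E_y^\circ$ be the part of $E_y$ where $|g|_\infty\le1-\kappa/\omega$.

By Eq. (5), the coefficient matrix of $g_o$ in $K_{\nu_z}(y)$ is within $h_0/2$ of $h_0I$. The remaining terms of $K_{\nu_z}(y)$ are $O(\Delta_0)$ when $|g|_\infty\le1$. Indeed, $\nu^*$ has mean $0$, while $y$ and the atoms of the non-root probes lie within $2\Delta_0$ of $0$. This has three consequences.

- On $E_y$ we have $|g_o|=O(\kappa)$. So $\nu_z$ is a probability measure with $\frac12\nu^*\le\nu_z\le\frac32\nu^*$. By Eq. (2), its mean is within $h_H/4$ of $y$.
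- The volumes of the sets $E_y$ agree up to a factor $3^d$.
- Under the uniform distribution on $E_y$, the vector $g$ is uniform on the cube. So $z\notin E_y^\circ$ has probability at most $J\kappa/\omega\le1/10$.

Draw $(y,z)$ uniformly from the disjoint union of the sets $E_y$, and give the method the data set $\nu_z$.

**Removing the draws.** All inputs have the same support as $\nu^*$, and we reveal it to the method. A uniform draw is then simulated by one sum, which reads a weight.

For a weighted draw from $S$, make $\lceil3\log(10pm)\rceil$ independent proposals from $\nu^*$ conditioned on $S$, and read their weights. Accept a proposal $a$ with probability $\frac23\nu_z(a)/\nu^*(a)\in[\frac13,1]$. The first accepted proposal has the required law. The probability that any of the at most $pm$ simulations accepts nothing is at most $1/10$.

After fixing the random seed, it remains to consider a deterministic method with $m'$ sums per sweep. Extend it measurably to answers that never occur.

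**Comparing volumes.** Let $\mathcal L_j$ be spanned by the constants and the functions used in the first $j$ sweeps. The set of $z$ that produce given answers in these sweeps is an affine subspace $\mathcal A$. Both $\mathcal L_j$ and $\mathcal L_{j+1}$ are constant on $\mathcal A$. Applying Fubini's theorem once per sum shows that Lebesgue measure disintegrates into multiples of Lebesgue measure on these subspaces.

Let $1\le j\le p$, and let $v$ be a node of depth $j$ that is free for $\mathcal L_j$. We claim that, for all leaves $y,y'$ below $v$,
$$
\operatorname{vol}_{\mathcal A}(E_y^\circ\cap\mathcal A)\le C\operatorname{vol}_{\mathcal A}(E_{y'}\cap\mathcal A). \tag{8}
$$

Take $\Theta$ from Lemma 10 for the leaf $y'$. Consider the affine map $z\mapsto z'$ that adds to $g$ the coefficients of
$$
\omega^{-1}\,\Theta\big(K_{\nu_z}(y)-K_{\nu_z}(y')\big).
$$
It preserves $\mathcal A$, because the range of $\Theta$ annihilates $\mathcal L_j$. It also satisfies $K_{\nu_{z'}}(y')=K_{\nu_z}(y)$. On $E_y$, the argument of $\Theta$ has norm at most $A\Delta_j$, so by Eq. (6) each coordinate moves by at most $\kappa/\omega$. The map therefore sends $E_y^\circ\cap\mathcal A$ into $E_{y'}\cap\mathcal A$.

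Its determinant on $\mathcal A$ equals $\det(I_d+Z)$, where $Z\xi=K_{\Theta\xi}(y)-K_{\Theta\xi}(y')$. Since $\|Z\|\le C\kappa$, this determinant is at least $1/2$. This proves Eq. (8). For $j=0$, with $v$ the root and $\mathcal A$ the whole space, Eq. (8) holds because the volumes of the sets $E_y$ are comparable.

**Following the hidden path.** Let $v_j$ be the ancestor of $y$ at depth $j$. Let $\mathcal F_j$ be the event that $v_j$ is free for $\mathcal L_j$, and let $\mathcal F_0$ be the certain event.

Fix $j<p$, a subspace $\mathcal A$ and a node $v$ as in Eq. (8). At most $n$ of the $b$ children of $v$ fail to be free for $\mathcal L_{j+1}$, and all children have equally many leaves below them. By Eq. (8), the total volume of the sets $E_y^\circ\cap\mathcal A$ over the leaves below those children is at most
$$
\frac{Cn}b\sum_{y'\text{ below }v}\operatorname{vol}_{\mathcal A}(E_{y'}\cap\mathcal A).
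$$
Summing over $v$ and integrating over $\mathcal A$ gives
$$
\mathbb P\big(z\in E_y^\circ,\ \mathcal F_j,\ \text{not }\mathcal F_{j+1}\big)\le Cn/b,\qquad 0\le j<p .
$$

For $j=p$, the output $\hat y$ is constant on $\mathcal A$, and at most one leaf is at distance less than $h_H/2$ from it. Each node of depth $p$ has $b$ leaves below it. The same argument gives
$$
\mathbb P\big(z\in E_y^\circ,\ \mathcal F_p,\ |\hat y-y|<h_H/2\big)\le C/b .
$$

An error below $h_H/4$ implies $|\hat y-y|<h_H/2$. For the original method, the probability of such an error is therefore at most
$$
\frac1{10}+\frac1{10}+\frac{C(pn+1)}b<\frac23
$$
when $C_6$ is large. Hence $\epsilon^{\mathrm r}(p,m)\ge h_H/4$. Together with Eq. (7), this completes the proof of Theorem 6. ∎
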